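# A uniform approximation to the information matrix of finite mixtures, and the efficiency of the method of moments

Claude

*Autonomous unpublished manuscript*

**Abstract** The complete data information matrix approximates the Fisher information matrix (FIM) of a finite mixture only when the subpopulations are easy to tell apart. Raim et al. (2017) asked for a computable approximation that stays accurate for small clusters and poorly separated subpopulations. We show that the information in the moments of order at most $r$, which has a closed form, is such an approximation. Consider mixtures of $s$ members of any regular exponential family, with natural parameters in a compact set and proportions bounded below. The relative error tends to zero as $r\to\infty$, uniformly in the cluster size and the parameter, singular points included. Over clusters of size at least $r$, the worst error is $\exp\{-\Theta(r^{1/3})\}$. We also determine exactly how many moments keep the efficiency of the method of moments away from zero in large clusters. The answer is $3\cdot2^{s-2}$, although $2s-1$ moments identify a binomial or normal location mixture. For Pearson's problem of normal mixtures with unknown variances of bounded ratio, the answer is $3\cdot2^{s-1}$.

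**Keywords** Fisher information · Finite mixture · Method of moments · Relative efficiency · Clustered sampling

## 1 Introduction

We study how much of the Fisher information in a finite mixture is carried by finitely many moments. The Fisher information matrix (FIM) of a mixture rarely has a closed form, whereas the information in its moments does. The ratio of the two is also the efficiency of the method of moments relative to maximum likelihood.

Raim et al. (2017) consider clusters of $m$ observations drawn from one of $s$ exponential family subpopulations. Extending the multinomial result of Raim et al. (2014), they prove that the block-diagonal complete data FIM approaches the true FIM as $m\to\infty$ at a fixed parameter. Cortés Oyarce and Petrache (2026) give related bounds for well-separated normal mixtures. This convergence cannot be uniform. When two subpopulations merge, the true FIM becomes singular and the complete data FIM does not. Raim et al. (2017) close by asking for a computable approximation that is accurate without large $m$ or good separation.

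The block-diagonal matrix goes back to Blischke (1962, 1964). He used it to show that the estimator of a binomial mixture based on $2s-1$ moments has efficiency tending to one as $m\to\infty$, again at a fixed parameter. The underlying question is older still. Pearson (1894) introduced the method of moments to fit a mixture, and Fisher (1922) criticized the method as inefficient.

This paper answers both questions in the worst case over the parameter, with the proportions bounded below and the natural parameters in a compact set.

- For each $\varepsilon>0$, one fixed set of moments carries a fraction $1-\varepsilon$ of the information in every direction, for every $m$ and every arrangement of the subpopulations (Theorem 2).
- In large clusters, moments up to order $\log^3(1/\varepsilon)$ are necessary and sufficient for this, apart from a factor exponential in $s$ (Theorems 1 and 4).
- In large clusters, the fraction is bounded away from zero exactly when the order is at least $3\cdot2^{s-2}$ (Theorem 3).

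In particular, Blischke's estimator has efficiency bounded away from zero for two subpopulations, but not for three or more. The exponential threshold arises because each distant subpopulation can use up half of the available moments. For normal location mixtures the results need no bound on the means or the dimension.

The information contained in a set of moments, and its convergence to the FIM at a fixed parameter, are classical (Kagan 1976; Jarrett 1984). Tan and Chang (1972) and Gallant and Tauchen (1999) compute efficiencies for particular mixtures. Identification from moments is treated by Lindsay (1989) and Kalai et al. (2010). Hardt and Price (2015) and Wu and Yang (2020) show that moment estimators attain minimax rates, and Katsevich and Bandeira (2023) relate the likelihood to moment matching when all components are close. The nearest uniform result known to us is that of Doss et al. (2023). For normal location mixtures with bounded means, they compare Hellinger distance with the first $2s-1$ moments, up to constants that depend on the bound. Our results show that for $s\ge3$ no weighting of those moments removes this dependence, while additional moments do remove it.

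The paper is organized as follows. Section 2 defines the approximation. Section 3 proves its uniform convergence and gives a rate. Section 4 derives the threshold for the method of moments and the matching lower bound on the rate. Section 5 treats examples, including Pearson's problem, and Sect. 6 concludes. Four analytic lemmas are proved in the Appendix.

## 2 Problem formulation

Take a full rank exponential family with open natural parameter space $\Xi\subseteq\mathbb R^k$ and cumulant function $\psi$. A cluster consists of $m$ independent observations from one of $s\ge2$ subpopulations, whose label is not observed. The sum $T$ of their sufficient statistics has density

$$f(t)=\sum_{i=1}^s\pi_if_i(t),\qquad f_i(t)=\exp\{\eta_i^{\mathrm T}t-m\psi(\eta_i)\},\tag{1}$$

with respect to a measure $\nu$, which we omit from integrals. The case $m=1$ is the ordinary finite mixture. Expectation under $f_i$ is written $E_i$.

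Fix a compact convex set $K\subset\Xi$ with nonempty interior, and a number $\pi_*\in(0,1/s]$. Let $\Theta$ consist of all $\theta=(\eta_1,\dots,\eta_s,\pi_1,\dots,\pi_{s-1})$ with $\eta_i\in K$ and $\pi_i\ge\pi_*$ for $i=1,\dots,s$. The $\eta_i$ need not be distinct. Denote the FIM of (1) by $\mathcal I(\theta)$.

Let $\mathcal P_r$ be the space of real polynomials of total degree at most $r$, and let $g(T)$ be the vector of its monomials, including the constant. The *moment information matrix* is

$$\mathcal I_r(\theta)=D^{\mathrm T}A^{+}D,\qquad A=E\{g(T)g(T)^{\mathrm T}\},\qquad D=\frac{\partial E\{g(T)\}}{\partial\theta^{\mathrm T}},\tag{2}$$

where $A^+$ is the Moore–Penrose inverse. No integration is needed to evaluate (2), because

$$E(T^\alpha)=\sum_i\pi_i\,e^{-m\psi(\eta_i)}\,\partial^\alpha e^{m\psi(\eta_i)}.$$

Ordering symmetric matrices in the positive semidefinite sense, define

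$$e_r(\theta,m)=\max\{e:\ e\,\mathcal I(\theta)\le\mathcal I_r(\theta)\},\qquad e_r^*(m)=\inf_{\theta\in\Theta}e_r(\theta,m).$$

Thus $1-e_r$ is the largest relative error of (2) in any direction.

It is convenient to work with $Y=T/\sqrt m$ and to regard the densities as functions of $y$. Put $\mu_i=E_i(Y)=\sqrt m\,\psi'(\eta_i)$ and $\lambda_i=\sqrt m\,\eta_i$. The eigenvalues of $\psi''$ are bounded away from zero and infinity near $K$. By Taylor's theorem there is therefore a $b\ge1$, depending only on the family and $K$, such that

$$\begin{gathered}|\lambda_i-\lambda_j|\le b|\mu_i-\mu_j|,\qquad \int\sqrt{f_if_j}\le e^{-|\mu_i-\mu_j|^2/b},\\ E_i\,e^{w^{\mathrm T}(Y-\mu_i)}\le e^{b|w|^2}\quad(|w|\le\sqrt m/b),\qquad E_i|Y-\mu_i|^p\le(b\sqrt p)^p\quad(1\le p\le4m).\end{gathered}\tag{3}$$

The last bound follows from the one before it by taking $|w|$ proportional to $\sqrt p$ in each coordinate direction and enlarging $b$.

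## 3 Convergence of the moment information matrix

We first restate the problem as one of polynomial approximation. Call a function

$$h=\sum_{i=1}^s\ell_if_i,\qquad \ell_i\text{ real and affine},$$

a *numerator*. Put $I(h)=\int h^2/f$ and

$$I_r(h)=I(h)-\min_{p\in\mathcal P_r}\int(h/f-p)^2f=\max_{p\in\mathcal P_r}\frac{(\int ph)^2}{\int p^2f}=\max_{p\in\mathcal P_r}\Big\{2\int ph-\int p^2f\Big\},\tag{4}$$

with $0/0=0$. Each expression is the squared norm of the projection of $h/f$ onto $\mathcal P_r$ in $L^2(f)$.

**Lemma 1** *We have $\mathcal I_r\le\mathcal I_{r+1}\le\mathcal I$, and $e_r(\theta,m)$ is the infimum of $I_r(h)/I(h)$ over numerators with $I(h)>0$.*

*Proof* The function $h_v=v^{\mathrm T}\partial f/\partial\theta$ is a numerator, and $Dv=\int gh_v$. Hence $v^{\mathrm T}\mathcal Iv=I(h_v)$ and $v^{\mathrm T}\mathcal I_rv=I_r(h_v)$. Every numerator has the form $h_v+af$. Adding $af$ increases both $I$ and $I_r$ by $a^2$, which cannot decrease their ratio. □

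The difficulty is that the terms of $h$ can nearly cancel, so $I(h)$ may be far smaller than their sizes suggest. The next proposition controls this cancellation. Grouping components along a sequence of mixtures follows Heinrich and Kahn (2018), and passing to a normal limit in large clusters follows Wei and Nguyen (2022). For a set $G$ of labels write $h_G=\sum_{i\in G}\ell_if_i$ and $f_G=\sum_{i\in G}\pi_if_i$. Both are entire functions on $\mathbb C^k$.

**Proposition 1** *Consider a sequence of triples $(m,\theta,h)$ with $m\to\infty$, $\theta\in\Theta$, and $h$ not identically zero on $\mathbb R^k$. Along a subsequence the labels fall into groups, with $|\mu_i-\mu_j|$ bounded within groups and tending to infinity between groups. Let $\mu_G$ be one of the means in group $G$. After rescaling each $h$, the following hold along a further subsequence.*

(a) *There is a constant $C$ with $|h_G(z)|\le C\sum_{i\in G}(1+|z-\mu_i|)^{2s}f_i(\operatorname{Re}z)$ for all $z\in\mathbb C^k$.*

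(b) *$I(h)$ is bounded, and $\int|h|$ is bounded away from zero.*

(c) *There are nondegenerate normal vectors $U_G\sim\mathrm N(0,\Sigma_G)$ and functions $H_G^\infty$, affine when $|G|=1$, such that for every polynomial $q$*

$$\int q(y-\mu_G)h_G\to E\{q(U_G)H_G^\infty(U_G)\}.$$

*For some $G$ and some $q\in\mathcal P_{2|G|-1}$, this limit is nonzero.*

*Proof* Let $\mu_G=\mu_j$, and set $H_G(u)=h_G(\mu_j+u)/f_j(\mu_j+u)$. For $i\in G$,

$$\frac{f_i(\mu_j+u)}{f_j(\mu_j+u)}=\kappa_ie^{(\lambda_i-\lambda_j)^{\mathrm T}u},\qquad \log\kappa_i=-m\{\psi(\eta_i)-\psi(\eta_j)-(\eta_i-\eta_j)^{\mathrm T}\psi'(\eta_j)\}.$$

Both $\lambda_i-\lambda_j$ and $\log\kappa_i$ are bounded, so Lemma 4 in the Appendix applies to $H_G$. Let $J_G$ be the largest absolute value at $0$ of a derivative of $H_G$ of order at most $2|G|-1$. By that lemma the $J_G$ are not all zero, and we rescale $h$ so that $\max_GJ_G=1$. The lemma then gives (a). Since $f_i/f\le1/\pi_*$, (a) and (3) show that $I(h)$ is bounded.

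By Montel's theorem we may assume that $H_G\to H_G^\infty$ locally uniformly on $\mathbb C^k$, and also that $\psi''(\eta_j)\to\Sigma_G$. Under $f_j$, the moment generating function of $Y-\mu_j$ converges everywhere to that of $U_G$. Expectations therefore converge for any locally uniformly convergent sequence of continuous functions bounded by $Ce^{C|u|}$. This proves the convergence in (c).

Now fix $G$ with $J_G=1$ along a subsequence. Then $H_G^\infty$ is a nonzero entire function. With $\zeta(u)=\max(1-|u|,0)$,

$$\int\zeta(y-\mu_G)|h_G|\to E\{\zeta(U_G)|H_G^\infty(U_G)|\}>0.$$

For any other group $G'$, $\int\zeta(y-\mu_G)|h_{G'}|\to0$ by (a) and (3). This completes (b).

Finally, suppose that $E\{q(U_G)H_G^\infty(U_G)\}=0$ for all $q\in\mathcal P_{2|G|-1}$. The function

$$w\mapsto e^{-w^{\mathrm T}\Sigma_Gw/2}E\{H_G(U_G)e^{w^{\mathrm T}U_G}\}=E\{H_G(U_G+\Sigma_Gw)\}$$

is again of the form in Lemma 4, with $|G|$ terms and bounded exponents. Its derivatives at $0$ of order at most $2|G|-1$ tend to zero, so it tends to zero everywhere. Hence $E\{H_G^\infty(U_G)e^{w^{\mathrm T}U_G}\}=0$ for all $w$. This forces $H_G^\infty=0$, a contradiction. □

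**Corollary 1** *There is a $C_0$, depending only on the family, $K$ and $s$, with the following property. If $m\ge C_0$, and $|\mu_i-\mu_j|\ge C_0$ whenever $i\in B$ and $j\notin B$, then every numerator satisfies*

$$|h_B(z)|\le C_0\Big(\int|h|\Big)\sum_{i\in B}(1+|z-\mu_i|)^{2s}f_i(\operatorname{Re}z),\qquad z\in\mathbb C^k.\tag{5}$$

*Proof* The statement does not involve the proportions. If it fails, take counterexamples for $C_0=1,2,\dots$. In each of them $h_B\not\equiv0$, so $h\not\equiv0$, because distinct exponentials are linearly independent over the polynomials. Along a subsequence $B$ is a fixed union of groups, and parts (a) and (b) of Proposition 1 give a contradiction. □

**Theorem 1** *There are a constant $c>0$ depending only on the family and $K$, and a constant $C$ depending also on $s$, such that for all $r,m\ge1$*

$$1-e_r^*(m)\le C\pi_*^{-2}\exp\{-c\,12^{-s}\min(r,m)^{1/3}\}.$$

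*Proof* By monotonicity we may assume $r\le m$. By enlarging $C$ we may assume that $r$ is large. Below, $M$ stands for a quantity of the form $C\pi_*^{-1}r^C$, and $\varepsilon$ for one of the form $\exp(-c\,12^{-s}r^{1/3})$. The constants may change from line to line. Powers of $r$ can be absorbed into $\varepsilon$ at the end, so it suffices to bound the error by $M^2\varepsilon$.

Let $I(h)=1$, so that $\int|h|\le1$, and put $S=h/f$. Set $R=r^{1/6}$. Join two labels when their means are within distance $R$, and call the connected components *blocks*. For a block $B$ put $S_B=h_B/f_B$. When working with $B$ we place the origin at one of its means.

Let $w=1/(bsR)$. If $|\operatorname{Im}z|\le w$, the arguments of the numbers $f_i(z)$, $i\in B$, differ by at most $1$. Hence $|f_B(z)|\ge f_B(\operatorname{Re}z)/2$. By (5), $S_B$ is holomorphic there and

$$|S_B(z)|\le M(1+|z|)^{2s}.\tag{6}$$

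*Step 1: separating the blocks.* The function $S$ is the average of the $S_B$ with weights $f_B/f$. Also $f_Bf_{B'}/f\le f_B^{1/2}(f_Bf_{B'})^{1/4}$. The Cauchy–Schwarz inequality, (3) and (6) give

$$\begin{aligned}\sum_B\int(S-S_B)^2f_B&=\frac12\sum_{B\ne B'}\int(S_B-S_{B'})^2\frac{f_Bf_{B'}}f\\&\le2\sum_{B\ne B'}\Big(\int S_B^4f_B\Big)^{1/2}\Big(\int\sqrt{f_Bf_{B'}}\Big)^{1/2}\le M^2e^{-cR^2}.\end{aligned}$$

It is therefore enough to find, for each $B$, a polynomial $p_B\in\mathcal P_r$ such that

$$E_i\{p_B-1(i\in B)S_B\}^2\le M^2\varepsilon,\qquad i=1,\dots,s.\tag{7}$$

Indeed, $\int(S-\sum_Bp_B)^2f\le M^2\varepsilon$ then follows, and Lemma 1 applies. Fix $B$ and put

$$a=6b\sqrt r,\qquad\delta=2^{-s}/20,\qquad\rho=a/\delta,\qquad d=\lfloor r/(5\cdot3^s)\rfloor.$$

Call a label $i$ *near* if $|\mu_i|\le\rho$, and *far* otherwise. Members of $B$ satisfy $|\mu_i|\le sR\le a$ and are near.

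*Step 2: the near subpopulations.* Let $\chi$ be the convolution of the standard normal density with the indicator of the $R/2$-neighbourhood of $\{\mu_i:i\in B\}$. It is entire, takes values in $[0,1]$ on $\mathbb R^k$, and satisfies $|\chi(z)|\le e^{|\operatorname{Im}z|^2/2}$. If $N$ is an independent standard normal vector, (3) gives

$$E_i|\chi(Y)-1(i\in B)|\le P_i(|Y-\mu_i+N|\ge R/2)\le Ce^{-cR^2}.$$

The function $F=\chi S_B$ satisfies (6). For near $i$, the Cauchy–Schwarz inequality yields

$$E_i\{F-1(i\in B)S_B\}^2\le M^2e^{-cR^2}.\tag{8}$$

We have $dw/\rho\ge c\,r^{1/3}/(s6^s)$. Lemma 5(a) thus provides $q\in\mathcal P_d$ with $|q-F|\le M\varepsilon$ and $|q|\le M$ on $[-2\rho,2\rho]^k$.

*Step 3: the far subpopulations.* Number the far means $\mu_1,\dots,\mu_n$ so that their lengths satisfy $L_1\le\dots\le L_n$. Define

$$W(y)=\prod_{j=1}^n\Big\{1-\Big(\frac{y^{\mathrm T}\mu_j}{L_j^2}\Big)^2\Big\}^{3^{j-1}},\qquad\beta(x)=\sum_{l=d}^{2d}\binom{2d}lx^l(1-x)^{2d-l},\qquad p_B=q\,\beta(W^2).$$

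The degree of $p_B$ is at most $d+4d\,3^s\le r$. For $x\in[0,1]$, $\beta(x)$ is a binomial tail probability, with $\beta(x)\le(4x)^d$ and $1-\beta(x)\le\{4(1-x)\}^d$. Consider $y$ in the ball $D_i=\{y:|y-\mu_i|\le a\}$.

If $i$ is near, then $|y|\le\sqrt2\rho$, so every expression in braces lies in $[-1,1]$. Hence $|p_B|\le|q|\le|F|+M\varepsilon$. If moreover $i\in B$, then $|y|\le2\delta\rho$, so $1-W^2\le4\cdot3^s\delta^2\le1/8$. In that case $|p_B-F|\le M\varepsilon+M2^{-d}$.

If $i=j$ is far, then $|y|\le\sqrt2L_j$. In absolute value, the $l$th expression in braces is at most $2L_j^2/\rho^2$ for $l<j$, at most $3\delta\rho/L_j$ for $l=j$, and at most $1$ for $l>j$. Therefore

$$|W|\le(3\delta\rho/L_j)^{3^{j-1}}(\sqrt2L_j/\rho)^{3^{j-1}-1}\le3\delta\rho/L_j.$$

Lemma 5(b) gives $|q|\le M(2L_j/\rho)^d$, so $|p_B|\le M(72\delta^2)^d\le M2^{-d}$.

With (8), these bounds show that the event $Y\in D_i$ contributes at most $M^2\varepsilon$ to (7).

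*Step 4: the tails.* In all cases $|p_B|\le M$ on $D_i$. By Lemma 5(b) and (3),

$$E_i\{p_B^2\,1(Y\notin D_i)\}\le M^2(2/a)^{2r}E_i|Y-\mu_i|^{2r}\le M^24^{-r}.$$

Also $P_i(Y\notin D_i)\le4^{-r}$, so $E_i\{S_B^2\,1(Y\notin D_i)\}\le M^22^{-r}$ for $i\in B$. This proves (7). □

Small clusters need a different argument, since the mixture may then fail to be identifiable even when the $\eta_i$ are distinct.

**Proposition 2** *Fix $m$ and any number $s\ge1$ of components. Consider a sequence of parameters converging to a point of $\Theta$ with density $f^\infty$, and numerators with $I(h)>0$. After rescaling each $h$ and passing to a subsequence, there is a function $h^\infty$ such that $\int ph\to\int ph^\infty$ for every polynomial $p$, and*

$$I(h)\to\int(h^\infty)^2/f^\infty\in(0,\infty).$$

*Suppose further that $T$ is a function of its first coordinate $x$, and that each $h$ is a continuous function of $x\in\mathbb R$ with at most $d$ sign changes. Then $\int q(x)h^\infty\ne0$ for some polynomial $q$ of degree at most $d$.*

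*Proof* Choose $\gamma>0$ with $\int e^{3\gamma|t|}f^\infty<\infty$. Let $\mathcal H$ be the complex $L^2$ space with weight $e^{\gamma|t|}/f^\infty$. Write $h=\sum_i\ell_i(t)e^{\eta_i^{\mathrm T}t}$. As an element of $\mathcal H$, this depends holomorphically on the coefficients of the $\ell_i$ and on complex $\eta_i$ within $\gamma/2$ of their limits.

Normalize the coefficient vector to length one and assume that it converges. By Lemma 6, after a second rescaling, a subsequence of the $h$ converges in $\mathcal H$ and almost everywhere to some $h^\infty\ne0$. Eventually $1/f\le Ce^{\gamma|t|}/f^\infty$, and $f\to f^\infty$ pointwise. The stated limits follow by dominated convergence and the Cauchy–Schwarz inequality.

For the last assertion, choose for each $h$ a polynomial of degree at most $d$, with unit coefficient vector, whose product with $h$ is nonnegative. A limit $q\ne0$ of these polynomials satisfies $qh^\infty\ge0$ almost everywhere. Either $\int qh^\infty>0$, or $h^\infty$ is carried by the at most $d$ zeros of $q$. In the second case a Lagrange interpolation polynomial serves in place of $q$. □

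**Theorem 2** *For every $\varepsilon>0$ there is an $r$ such that*

$$(1-\varepsilon)\,\mathcal I(\theta)\le\mathcal I_r(\theta)\le\mathcal I(\theta)\qquad\text{for all }\theta\in\Theta\text{ and all }m\ge1.$$

*Proof* By Theorem 1 there is an $m_0$ such that the claim holds whenever $r,m\ge m_0$. It remains to show that $e_r^*(m)\to1$ as $r\to\infty$ for each fixed $m$.

If not, there are $\varepsilon'>0$ and a sequence $(r,\theta,h)$ with $r\to\infty$, $\theta$ convergent, and $I_r(h)\le(1-\varepsilon')I(h)$. Apply Proposition 2. Polynomials are dense in $L^2(f^\infty)$, because $f^\infty$ has a finite exponential moment. So some polynomial $p$ satisfies

$$\frac{(\int ph^\infty)^2}{\int p^2f^\infty}>(1-\varepsilon')\int\frac{(h^\infty)^2}{f^\infty}.$$

The same inequality eventually holds along the sequence, which contradicts (4). □

*Remark 1* Let $\varepsilon<1$ in Theorem 2. Then $\mathcal I_r$ and $\mathcal I$ have the same null space. When they are nonsingular,

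$$\mathcal I^{-1}\le\mathcal I_r^{-1}\le(1-\varepsilon)^{-1}\mathcal I^{-1}.$$

Standard errors computed from (2) are therefore never smaller than those from the FIM, and are larger by a factor of at most $(1-\varepsilon)^{-1/2}$, however ill-conditioned the FIM is. The complete data approximation errs in the opposite direction (Raim et al. 2017, Corollary 1).

## 4 Relationship to the method of moments

At a regular, identifiable parameter, $\mathcal I_r^{-1}$ is the asymptotic covariance of the optimally weighted estimator based on moments of order at most $r$ (Hansen 1982). So $e_r(\theta,m)$ is the smallest efficiency of that estimator, relative to maximum likelihood, over linear functions of $\theta$.

We begin with the mechanism that limits this efficiency. Let $\varphi$ be the standard normal density. Write $\operatorname{eff}_r(h;f)=I_r(h)/I(h)$ to display the dependence on $f$.

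**Lemma 2** *Let $f$ be a univariate normal mixture density and let $0<\int h^2/f<\infty$. For $0<w<1$, put $f_L=(1-w)f+w\varphi(\cdot-L)$. Then*

$$\limsup_{L\to\infty}\operatorname{eff}_r(h;f_L)\le\operatorname{eff}_{\lfloor r/2\rfloor}(h;f).$$

*Proof* Put $n=\lfloor r/2\rfloor$. Let $p(x)=\sum_{j\le r}a_jx^j$ satisfy $\int p^2f_L=1$. All norms on $\mathcal P_r$ are equivalent, so the derivatives of $p$ at $0$ and at $L$ are bounded independently of $L$. The derivatives of $x\mapsto p(Lx)$ of orders $0,\dots,n$, at both $0$ and $1$, are therefore $O(L^n)$. These $2n+2\ge r+1$ values determine a member of $\mathcal P_r$. Hence $a_jL^j=O(L^n)$ for all $j$, and

$$a_j=O(1/L)\qquad\text{for }j>n.\tag{9}$$

Since $\int p^2f\le(1-w)^{-1}$, discarding these coefficients gives

$$\Big(\int ph\Big)^2\le(1-w)^{-1}I_n(h)+o(1)$$

uniformly in $p$, with $I_n$ computed under $f$. By dominated convergence, $\int h^2/f_L\to(1-w)^{-1}\int h^2/f$. □

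Start with an equally weighted two-component mixture $f^{(2)}$ and a numerator $h$. Add $s-2$ distant components one at a time, keeping the weights equal. By Lemma 2, for any $\varepsilon>0$ we obtain an $s$-component mixture $f^{(s)}$ with

$$\operatorname{eff}_r(h;f^{(s)})\le\operatorname{eff}_{r'}(h;f^{(2)})+\varepsilon,\qquad r'=\lfloor r/2^{s-2}\rfloor.\tag{10}$$

The next lemma carries such examples over to every exponential family.

**Lemma 3** *Let $f^\circ=s^{-1}\sum_i\varphi(\cdot-a_i)$, and let $h^\circ=\sum_i\ell_i\,\varphi(\cdot-a_i)\ne0$ with each $\ell_i$ affine. Then $\limsup_{m\to\infty}e_r^*(m)\le\operatorname{eff}_r(h^\circ;f^\circ)$.*

*Proof* Take $\eta_0$ in the interior of $K$, put $\Sigma=\psi''(\eta_0)$, and choose $v$ with $v^{\mathrm T}\Sigma v=1$. Use equal proportions and

$$\eta_i=\eta_0+a_iv/\sqrt m,\qquad U=Y-\sqrt m\,\psi'(\eta_0),\qquad X=v^{\mathrm T}U,\qquad h=\sum_i\ell_i(X)f_i.$$

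The likelihood ratio of $\eta_i$ to $\eta_0$ is $\exp\{a_iX-a_i^2/2+o(1)\}$. As in Proposition 1, $I(h)$ and all moments of $U$ against $h$ and $f$ converge to the values obtained by letting $U\sim\mathrm N(0,\Sigma)$ under $\eta_0$. The limiting Gram matrix of the monomials is nonsingular, so $I_r(h)$ converges as well.

In the limiting mixture, $X$ has density $f^\circ$ and is independent of $U-X\Sigma v$, and $h/f$ becomes $(h^\circ/f^\circ)(X)$. Conditioning on $X$ maps $\mathcal P_r$ to polynomials in $X$ of degree at most $r$. The limit of $I_r(h)/I(h)$ is therefore $\operatorname{eff}_r(h^\circ;f^\circ)$. □

**Theorem 3**

(a) *If $r<3\cdot2^{s-2}$, then $e_r^*(m)\to0$ as $m\to\infty$.*

(b) *If $r\ge3\cdot2^{s-2}$, then $\liminf_{m\to\infty}e_r^*(m)>0$. If also $k=1$, then $\inf_{m\ge1}e_r^*(m)>0$.*

*Proof* (a) Here $r'\le2$ in (10). The numerators of a two-component normal location mixture with distinct means form a space of dimension four, while $\dim\mathcal P_2=3$. Some nonzero numerator is thus orthogonal to $\mathcal P_2$. Apply (10) and Lemma 3.

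(b) Suppose that $I_r(h)/I(h)\to0$ along a sequence with $m\to\infty$. Take $G$ and $q$ from the last sentence of Proposition 1(c), and place the origin at $\mu_G$. Let $g=|G|$, and let $n\le s-g$ be the number of other groups. We construct $p\in\mathcal P_r$ in three cases, using Lemma 7 with $d=2g-1$.

If $n=0$, take $p=q$. Its degree is at most $2s-1\le3\cdot2^{s-2}$.

If $n\ge1$ and $(g,n)\ne(2,s-2)$, use Lemma 7(a) at the points $\mu_{G'}$, $G'\ne G$. The degree is at most $(4g-1)2^{n-1}$. For $g\ne2$ this is at most $3\cdot2^{s-2}$, because $4g-1\le3\cdot2^{g-1}$. For $g=2$ it is at most $7\cdot2^{s-4}$.

If $n\ge1$ and $(g,n)=(2,s-2)$, every other group is a singleton. Use Lemma 7(b) with the matrices $\Sigma_{G'}$. The degree is at most $3\cdot2^{s-2}$, and the limit of $p(\mu_{G'}+\cdot)$ is orthogonal to the affine function $H_{G'}^\infty$.

In each case $\int ph_{G'}\to0$ for $G'\ne G$, while $\int ph_G$ has a nonzero limit. The coefficients of $p$ about each $\mu_i$ are bounded, so $\int p^2f$ is bounded. Then $I_r(h)$ stays away from zero by (4). Since $I(h)$ is bounded, this is a contradiction.

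For $k=1$ it remains to show that $e_r^*(m)>0$ for each fixed $m$. By Rolle's theorem, a nonzero numerator has at most $2s-1$ real zeros. Proposition 2 with $d=2s-1$, together with (4), then excludes any sequence along which $I_r(h)/I(h)\to0$. □

The same construction shows that the exponent $1/3$ in Theorem 1 cannot be improved. Below, $\pi$ without a subscript is the usual constant.

**Theorem 4** *There is an absolute constant $c_0>0$ such that, for all $r\ge1$,*

$$\liminf_{m\to\infty}\{1-e_r^*(m)\}\ge c_0\,r^{-5/6}\exp\Big\{-\frac32\Big(\frac{\pi^2r}{2^{s-2}}\Big)^{1/3}\Big\}.$$

*Proof* Take

$$f^{(2)}(x)=\tfrac12\{\varphi(x-\Delta)+\varphi(x+\Delta)\},\qquad h(x)=\tfrac12\{\varphi(x-\Delta)-\varphi(x+\Delta)\}.$$

Then $h/f^{(2)}=\tanh(\Delta x)$, $I(h)\le1$, and $f^{(2)}\ge e^{-\Delta^2/2}\varphi$. Let $n$ be the least odd integer exceeding $r'$. Let $a_n$ be the $n$th coefficient of $\tanh(\Delta x)$ in the orthonormal Hermite basis of $L^2(\varphi)$. By (4),

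$$1-\operatorname{eff}_{r'}(h;f^{(2)})\ge e^{-\Delta^2/2}a_n^2.$$

We use the classical identities

$$\tanh(\Delta x)=\int_0^\infty\frac{\sin(\omega x)\,d\omega}{\Delta\sinh\{\pi\omega/(2\Delta)\}},\qquad\int\mathrm{He}_n(x)e^{\mathrm i\omega x}\varphi(x)\,dx=(\mathrm i\omega)^ne^{-\omega^2/2}.$$

They give

$$|a_n|=\int_0^\infty\frac{\omega^ne^{-\omega^2/2}\,d\omega}{\sqrt{n!}\,\Delta\sinh\{\pi\omega/(2\Delta)\}}\ge\frac{2e^{-3/2}}{n^{1/4}\Delta}\exp\Big\{-\frac{\pi(\sqrt n+1)}{2\Delta}\Big\}.$$

For the inequality, restrict the integral to $[\sqrt n,\sqrt n+1]$, where $\omega^ne^{-\omega^2/2}\ge n^{n/2}e^{-n/2-1}$, and use $n!\le n^{n+1/2}e^{1-n}$.

Choose $\Delta=(\pi\sqrt n)^{1/3}$. Then $e^{-\Delta^2/2}a_n^2$ is at least a constant times $n^{-5/6}\exp\{-\tfrac32(\pi^2n)^{1/3}\}$. Since $n\le r/2^{s-2}+2$, the result follows from (10) and Lemma 3. □

Uniformity also gives a finite sample guarantee that needs no regularity of the true parameter. For independent clusters $T_1,\dots,T_n$, the optimally weighted moment criterion is

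$$Q_n(\theta)=\max_{p\in\mathcal P_r}\frac{\{n^{-1}\sum_jp(T_j)-E_\theta\,p(T)\}^2}{E_\theta\,p(T)^2}.$$

Let $\bar e_r$ be the value of $\inf_me_r^*(m)$ for $2s$ components with proportions at least $\pi_*/2$. By Theorem 2, $\bar e_r\to1$.

**Corollary 2** *If $\hat\theta\in\Theta$ satisfies $Q_n(\hat\theta)\le\inf_\Theta Q_n+1/n$, then for all $n$, $m$ and $\theta\in\Theta$,*

$$E_\theta\int\big(f_{\hat\theta}^{1/2}-f_\theta^{1/2}\big)^2\le\frac{2}{n\,\bar e_r}\binom{r+k}k.$$

*Proof* The difference $h=f_{\hat\theta}-f_\theta$ is a numerator for the mixture $\bar f=(f_{\hat\theta}+f_\theta)/2$. For $p\in\mathcal P_r$, the triangle and Cauchy–Schwarz inequalities give

$$\Big(\int ph\Big)^2\le2\{Q_n(\hat\theta)+Q_n(\theta)\}\int p^2\bar f.$$

By Lemma 1,

$$\int\big(f_{\hat\theta}^{1/2}-f_\theta^{1/2}\big)^2\le\frac12\int\frac{h^2}{\bar f}\le\frac{2Q_n(\theta)+1/n}{\bar e_r}.$$

Expanding in an orthonormal basis of $\mathcal P_r$ that contains the constant gives $nE_\theta Q_n(\theta)\le\binom{r+k}k-1$. □

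## 5 Examples

*Example 1* (Binomial and Multinomial Mixtures) With $m$ multinomial trials, every function of $T$ is a polynomial of degree at most $m$. Thus $\mathcal I_r=\mathcal I$ when $r\ge m$, and Theorem 1 holds for all $m$ with $r$ in place of $\min(r,m)$.

Blischke's binomial estimator uses $r=2s-1$. For $s=2$ this equals the threshold in Theorem 3, so its efficiency is bounded below over $\Theta$ and all $m\ge3$. For $s\ge3$ its worst efficiency tends to zero as $m\to\infty$, although its efficiency at each fixed parameter with distinct components tends to one. For $s=2,3,4,5$ the estimator uses $3,5,7,9$ moments, while a uniform guarantee requires $3,6,12,24$.

*Example 2* (Multivariate Normal Mixture) Let $X\sim\sum_i\pi_i\mathrm N(\mu_i,\Sigma)$ in $\mathbb R^k$, with $\Sigma$ known, $\pi_i\ge\pi_*$, and unrestricted means. We may take $\Sigma$ to be the identity.

For a given numerator, $h/f$ depends only on the projection of $X$ onto the span of the $\mu_i$ and the gradients of the $\ell_i$. This span has dimension at most $2s$. Moreover, $X$ has the law of $Y$ for a cluster of size $m$ with $\eta_i=\mu_i/\sqrt m$, and these $\eta_i$ lie in the unit ball when $m$ is large. Theorem 1 therefore gives

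$$1-e_r\le C_s\pi_*^{-2}\exp(-c_sr^{1/3})$$

for all means and all dimensions, with constants depending only on $s$. The lower bound of Theorem 4 applies to the worst case. By Theorem 3, the infimum of $e_r$ is positive exactly when $r\ge3\cdot2^{s-2}$.

To see the failure concretely, take equal weights, univariate means $-\Delta,\Delta,L$, and five moments. The numerator

$$h(x)=\Delta\{\varphi'(x-\Delta)+\varphi'(x+\Delta)\}+\varphi(x-\Delta)-\varphi(x+\Delta)$$

is orthogonal to $\mathcal P_2$, so (9) gives $e_5=O(L^{-2})$ as $L\to\infty$. This holds however large $\Delta$ is. The method of moments can thus be arbitrarily inefficient even when the labels can be recovered almost without error.

*Example 3* (Pearson's Problem) Let $X\sim\sum_i\pi_i\mathrm N(\mu_i,\sigma_i^2)$ with all $3s-1$ parameters unknown. Assume $\mu_i\in\mathbb R$, $\pi_i\ge\pi_*$ and $1\le\sigma_i\le\Lambda$, where $\Lambda>1$. By scaling, the last condition only bounds the ratios of the variances. Numerators now have quadratic $\ell_i$, and $\mathcal P_r$ denotes polynomials in $X$. Lemma 1 is unchanged. Let $e_r^{\mathrm P}$ be the infimum of the efficiency over this class.

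**Theorem 5** *We have $e_r^{\mathrm P}\to1$ as $r\to\infty$, and $e_r^{\mathrm P}>0$ if and only if $r\ge3\cdot2^{s-1}$.*

*Proof* Take any sequence of mixtures and nonzero numerators, and group the means as in Proposition 1. Rescale so that $\sum_G\int h_G^2/f_G=1$. Then $I(h)\le1$ by the Cauchy–Schwarz inequality.

After centring at $\mu_G$, the parameters of each group stay in a compact subset of the exponential family with statistic $(X,X^2)$. Apply Proposition 2 to each group with $h_G\ne0$. Along a subsequence, all moments of the centred $h_G$ and $f_G$ converge to those of limits $h_G^\infty$ and $f_G^\infty$, and $\sum_G\int(h_G^\infty)^2/f_G^\infty=1$.

Given $\varepsilon>0$, choose polynomials $q_G$ with $\sum_G\int(q_G-h_G^\infty/f_G^\infty)^2f_G^\infty\le\varepsilon$. If there are several groups, modify each $q_G$ by Lemma 7(a) so that it vanishes in the limit at the others. The sum $p$ of the resulting polynomials has bounded degree, and

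$$\lim\Big(2\int ph-\int p^2f\Big)\ge1-\varepsilon.$$

By (4), no sequence with $r\to\infty$ can keep $I_r(h)/I(h)$ below $1-2\varepsilon$. This proves the first assertion.

Next let $r\ge3\cdot2^{s-1}$. Kalai et al. (2010) proved that a nontrivial linear combination of $N$ normal densities with distinct variances has at most $2(N-1)$ zeros. If $|G|=g$, replacing derivatives by difference quotients and perturbing the variances shows that $h_G$ is a pointwise limit of such combinations with $N=2g$. So $h_G$ has at most $d=4g-2$ sign changes. Choose $G$ with $h_G^\infty\ne0$. Proposition 2 gives $q\in\mathcal P_d$ with $\int qh_G^\infty\ne0$.

Now repeat the three cases in the proof of Theorem 3(b).

- If $n=0$, the degree is at most $4s-2\le3\cdot2^{s-1}$.
- If $n\ge1$ and $(g,n)\ne(2,s-2)$, Lemma 7(a) gives degree at most $(8g-3)2^{n-1}$. For $g\ne2$ this is at most $3\cdot2^{s-1}$, because $8g-3\le3\cdot2^g$. For $g=2$ it is at most $13\cdot2^{s-4}$.
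- In the remaining case, Lemma 7(b) gives degree at most $6\cdot2^{s-2}$. Its limits at the singleton groups are orthogonal to quadratics, as required.

Thus $\int ph$ has a nonzero limit and $\int p^2f$ is bounded, which proves $e_r^{\mathrm P}>0$.

Finally, let $r<3\cdot2^{s-1}$, so that $r'\le5$ in (10). Let $f_1$ and $f_2$ be the $\mathrm N(0,1)$ and $\mathrm N(0,\Lambda^2)$ densities. The even functions $f_1,x^2f_1,f_2,x^2f_2$ are linearly independent. Some nonzero combination of them is orthogonal to $1,x^2,x^4$, and hence to $\mathcal P_5$. Then (10) gives $e_r^{\mathrm P}=0$. □

For two components the threshold is six. Pearson (1894) fitted five moments and consulted the sixth to choose among the solutions. With optimal weights, those six moments are exactly enough to bound the efficiency away from zero.

*Example 4* (Rare or Narrow Subpopulations) The restrictions on the parameter cannot simply be dropped. Let $f=(1-w)\varphi+w\varphi(\cdot-\Delta)$ and $h=\varphi(\cdot-\Delta)$. As $w\to0$, the Hermite expansion of $h/\varphi$ gives

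$$\operatorname{eff}_r(h;f)\to e^{-\Delta^2}\sum_{j\le r}\frac{\Delta^{2j}}{j!},$$

which tends to zero as $\Delta\to\infty$. So a lower bound on the proportions is needed.

Next, mix $\mathrm N(\mu,\sigma^2)$ equally with $\mathrm N(0,1)$, and let $h=\partial f/\partial\mu$ at $\mu=0$. As $\sigma\to0$, $I(h)\ge(\int|h|)^2\to\infty$. But $I_r(h)$ stays bounded, because the moments of $h$ are bounded and $f\ge\varphi/2$. So compactness of $K$ and the bound $\Lambda$ cannot be omitted in general.

## 6 Conclusions

The moment information matrix approximates the FIM of an exponential family mixture to any prescribed relative accuracy, with an order that does not depend on the cluster size or the separation of the subpopulations. This covers the cases that Raim et al. (2017) left open, and it shows that a fixed moment estimator can be nearly efficient throughout the parameter space. The price is exponential in the number of subpopulations. In large clusters, moments of order below $3\cdot2^{s-2}$ give no uniform guarantee at all.

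Several questions remain. Theorems 1 and 4 agree on the exponent $1/3$ and on exponential dependence on $s$, but their constants do not match. The factor $C$ in Theorem 1 comes from compactness and is not explicit, so the theorem does not prescribe a numerical value of $r$. For a general family with $r$ much larger than $m$, we prove convergence without a rate in $r$. Finally, the lower bounds rest on widely differing scales. The number of moments needed when the ratios of the distances between subpopulations are bounded is not determined here.

## 7 Appendix: additional results

Lemma 4 bounds an exponential sum by its low order derivatives, with no separation of the exponents. It is a form of the Newton interpolation argument used to compare moments by Wu and Yang (2020) and Doss et al. (2023).

**Lemma 4** *Let $H(u)=\sum_{i=1}^n\ell_i(u)e^{\omega_i^{\mathrm T}u}$, with $\ell_i$ affine, $\omega_i\in\mathbb R^k$ and $|\omega_i|\le\Omega$. Put $J=\max_{|\alpha|\le2n-1}|\partial^\alpha H(0)|$. There is a $C$, depending only on $n$, $k$ and $\Omega$, such that*

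$$|H(u)|\le CJ(1+|u|)^{2n-1}\max_ie^{\omega_i^{\mathrm T}\operatorname{Re}u},\qquad u\in\mathbb C^k.$$

*Proof* List each number $\omega_i^{\mathrm T}u$ twice, as $z_1,\dots,z_{2n}$. Define $g_0(\tau)=H(\tau u)$ and $g_j=g_{j-1}'-z_jg_{j-1}$. Then $g_{2n}=0$, and $|g_j(0)|\le CJ(1+|u|)^j$ for $j<2n$. We also have

$$g_{j-1}(\tau)=e^{z_j\tau}g_{j-1}(0)+\int_0^\tau e^{z_j(\tau-\sigma)}g_j(\sigma)\,d\sigma.$$

Put $a=\max_j\operatorname{Re}z_j$ and $N_j=\sup_{0\le\tau\le1}e^{-a\tau}|g_j(\tau)|$. The identity gives $N_{j-1}\le|g_{j-1}(0)|+N_j$. Sum over $j$ and use $|H(u)|\le e^aN_0$. □

The next lemma records two classical facts, due to Bernstein and Chebyshev, in the form used above.

**Lemma 5**

(a) *Let $0<w\le1\le\rho$. Suppose that $F$ is holomorphic and bounded by $M$ on $\{z:|\operatorname{Im}z|\le w,\ \max_j|\operatorname{Re}z_j|\le3\rho\}$, and is real at real points. Then some $q\in\mathcal P_d$ satisfies*

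$$|F-q|\le C_kM(\rho/w)^k\exp\{-dw/(8\sqrt k\,\rho)\}\quad\text{on }[-2\rho,2\rho]^k.$$

(b) *If $p\in\mathcal P_d$ and $|p|\le M$ on the ball of radius $a$ about $x$, then $|p(y)|\le M(2|y-x|/a)^d$ outside that ball.*

*Proof* (a) Put $\tau=w/(4\sqrt k\,\rho)$. The function $F(2\rho\cos\zeta_1,\dots,2\rho\cos\zeta_k)$ is even and periodic in each variable. It is holomorphic and bounded by $M$ when all $|\operatorname{Im}\zeta_j|\le\tau$. Shifting contours bounds its Fourier coefficient of index $\alpha\in\mathbb Z^k$ by $Me^{-\tau\|\alpha\|_1}$. The terms with $\|\alpha\|_1\le d$ form a polynomial of degree at most $d$ in the original variables. The remaining terms sum to at most $C_kM\tau^{-k}e^{-\tau d/2}$.

(b) Restrict $p$ to the line through $x$ and $y$. Use the extremal growth property of the Chebyshev polynomial, which is at most $(2t)^d$ for $t\ge1$. □

Lemma 6 uses two standard results (Gunning and Rossi 1965, Chapter II). First, every ideal of germs of holomorphic functions at a point $x_0$ is finitely generated. Second, let $F_1,\dots,F_N$ be holomorphic on a neighbourhood $V$ of $x_0$. Then there are a smaller neighbourhood $V'$ and a constant $C$ with this property: any bounded holomorphic function $\Phi$ on $V$, whose germ lies in the ideal generated by the $F_j$, equals $\sum_jg_jF_j$ on $V'$ with $|g_j|\le C\sup_V|\Phi|$. Belkin and Sinha (2010) used finite generation of ideals in a related way to obtain identifiability from finitely many moments.

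**Lemma 6** *Let $F$ be a holomorphic map from a neighbourhood of $x_0\in\mathbb C^n$ into a Hilbert space. If $x_l\to x_0$ and $F(x_l)\ne0$, then $F(x_l)/\|F(x_l)\|$ has a subsequence that converges in norm.*

*Proof* The germs of the functions $\langle F(\cdot),y\rangle$, as $y$ ranges over the space, generate an ideal. Finitely many of them, say $F_1,\dots,F_N$, already generate it, and $\sum_j|F_j|\le C\|F\|$.

Along a subsequence, $u_l=F(x_l)/\|F(x_l)\|$ converges weakly to some $u$. The image under $F$ of a small closed polydisc about $x_0$ is compact, so $\langle F(\cdot),u_l-u\rangle\to0$ uniformly on that polydisc. The second result above gives

$$|\langle F(x_l),u_l-u\rangle|\le o(1)\sum_j|F_j(x_l)|=o(\|F(x_l)\|).$$

Therefore $\|u_l-u\|^2=\langle u_l,u_l-u\rangle-\langle u,u_l-u\rangle\to0$. □

**Lemma 7** *Let $x_1,\dots,x_n$, $n\ge1$, be sequences in $\mathbb R^k$ with each $|x_j|\to\infty$. Fix $q\in\mathcal P_d$, $d\ge1$. Along a subsequence, with convergence understood coefficientwise, the following hold.*

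(a) *There are polynomials $p$ of degree at most $(2d+1)2^{n-1}$ such that $p\to q$ and $p(x_j+\cdot)\to0$ for every $j$.*

(b) *Given positive definite $\Sigma_1,\dots,\Sigma_n$, there are polynomials $p$ of degree at most $d\,2^n$ such that $p\to q$, and each $p(x_j+\cdot)$ converges to a polynomial orthogonal to $\mathcal P_{d-1}$ under $\mathrm N(0,\Sigma_j)$.*

*Proof* The degrees are bounded, so pointwise convergence suffices. Put $L_j=|x_j|$ and $v_j=x_j/L_j$. We may assume that $L_1\le\dots\le L_n$, and that all $v_j$ and $L_1/L_j$ converge.

(a) Take $n_1=d+1$ and $n_j=d+n_1+\dots+n_{j-1}$ for $j\ge2$, and set

$$p(y)=q(y)\prod_{j=1}^n(1-v_j^{\mathrm T}y/L_j)^{n_j}.$$

The degree is as stated, and $p\to q$. At $y=x_j+u$ with $u$ fixed, we have $q=O(L_j^d)$. The $l$th factor is $O\{(L_j/L_l)^{n_l}\}$ for $l<j$, is $O(L_j^{-n_j})$ for $l=j$, and is $O(1)$ for $l>j$. Thus $p(x_j+u)=O(1/L_1)$ for every $j$.

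(b) Take $n_1=d$ in the same recursion. Let $v=\lim v_1$, and let $A$ be the monic Hermite polynomial of degree $d$ for the variance $v^{\mathrm T}\Sigma_1v$. Replace the first factor by $A(L_1-v_1^{\mathrm T}y)/L_1^d$. The estimates at the origin and at $x_j$, $j\ge2$, are unchanged. At $y=x_1+u$, the ratio $q(y)/L_1^d$ and all later factors converge to constants that do not depend on $u$. The limit is therefore a multiple of $A(-v^{\mathrm T}u)$, which is orthogonal to $\mathcal P_{d-1}$ under $\mathrm N(0,\Sigma_1)$. □

## References

Belkin, M., Sinha, K. (2010). Polynomial learning of distribution families. In *Proceedings of the 51st IEEE Symposium on Foundations of Computer Science*, pp. 103–112.

Blischke, W. R. (1962). Moment estimators for the parameters of a mixture of two binomial distributions. *The Annals of Mathematical Statistics*, *33*, 444–454.

Blischke, W. R. (1964). Estimating the parameters of mixtures of binomial distributions. *Journal of the American Statistical Association*, *59*, 510–528.

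Cortés Oyarce, B., Petrache, M. (2026). Sectional curvature of the Fisher–Rao metric: Gaussian models, exponential families and Gaussian mixtures. arXiv:2612.04621.

Doss, N., Wu, Y., Yang, P., Zhou, H. H. (2023). Optimal estimation of high-dimensional Gaussian location mixtures. *The Annals of Statistics*, *51*, 62–95.

Fisher, R. A. (1922). On the mathematical foundations of theoretical statistics. *Philosophical Transactions of the Royal Society A*, *222*, 309–368.

Gallant, A. R., Tauchen, G. (1999). The relative efficiency of method of moments estimators. *Journal of Econometrics*, *92*, 149–172.

Gunning, R. C., Rossi, H. (1965). *Analytic functions of several complex variables*. Englewood Cliffs: Prentice-Hall.

Hansen, L. P. (1982). Large sample properties of generalized method of moments estimators. *Econometrica*, *50*, 1029–1054.

Hardt, M., Price, E. (2015). Tight bounds for learning a mixture of two Gaussians. In *Proceedings of the 47th ACM Symposium on Theory of Computing*, pp. 753–760.

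Heinrich, P., Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *The Annals of Statistics*, *46*, 2844–2870.

Jarrett, R. G. (1984). Bounds and expansions for Fisher information when the moments are known. *Biometrika*, *71*, 101–113.

Kagan, A. M. (1976). Fisher information contained in a finite-dimensional linear space, and a correctly posed version of the method of moments. *Problems of Information Transmission*, *12*, 98–115.

Kalai, A. T., Moitra, A., Valiant, G. (2010). Efficiently learning mixtures of two Gaussians. In *Proceedings of the 42nd ACM Symposium on Theory of Computing*, pp. 553–562.

Katsevich, A., Bandeira, A. S. (2023). Likelihood maximization and moment matching in low SNR Gaussian mixture models. *Communications on Pure and Applied Mathematics*, *76*, 788–842.

Lindsay, B. G. (1989). Moment matrices: Applications in mixtures. *The Annals of Statistics*, *17*, 722–740.

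Pearson, K. (1894). Contributions to the mathematical theory of evolution. *Philosophical Transactions of the Royal Society A*, *185*, 71–110.

Raim, A. M., Liu, M., Neerchal, N. K., Morel, J. G. (2014). On the method of approximate Fisher scoring for finite mixtures of multinomials. *Statistical Methodology*, *18*, 115–130.

Raim, A. M., Neerchal, N. K., Morel, J. G. (2017). An approximation to the information matrix of exponential family finite mixtures. *Annals of the Institute of Statistical Mathematics*, *69*, 333–364.

Tan, W. Y., Chang, W. C. (1972). Some comparisons of the method of moments and the method of maximum likelihood in estimating parameters of a mixture of two normal densities. *Journal of the American Statistical Association*, *67*, 702–708.

Wei, Y., Nguyen, X. (2022). Convergence of de Finetti's mixing measure in latent structure models for observed exchangeable sequences. *The Annals of Statistics*, *50*, 1859–1889.

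Wu, Y., Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *The Annals of Statistics*, *48*, 1981–2007.
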